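\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ep}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}
\begin{document}

\title{Noise and the selection of equilibria\\ in the biexponential Ramsey problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With two discount rates, the Ramsey problem has smooth equilibrium strategies converging to every point of an interval. We assume analytic data and add a small Brownian noise. Call one of these equilibria robust if, near its steady state, it is a limit of noisy equilibria with a common Lipschitz constant. We prove that robust equilibria are real-analytic, and that nondegenerate analytic equilibria are robust. Under a condition on the ends of the interval, which holds in the standard model, the robust equilibria form an infinite sequence. Their steady states approach one end of the interval at the rate $Cn^{-1/3}$, with an explicit constant $C$.
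\end{abstract}

\section{Introduction}

A planner who uses two discount rates, for instance because she acts for two groups of people, ranks consumption paths by the criterion:
\begin{equation}
\int_0^\infty\left[e^{-\delta_1t}u_1(c,k)+e^{-\delta_2t}u_2(c,k)\right]dt,\qquad \frac{dk}{dt}=f(k)-c. \label{crit}
\end{equation}
Her successors will rank them differently. One therefore looks for an equilibrium, that is, a Markov strategy $c=\sigma(k)$ from which no planner gains by deviating for a short time.

There are very many equilibria. Karp \cite{Karp} found that the necessary conditions only confine the steady state $k_\infty$ to an interval. Ekeland and Lazrak \cite{EL} constructed a continuum of equilibria with the center manifold theorem, and Ekeland, Long and Zhou \cite{ELZ} did so for the general criterion (\ref{crit}). In the standard model, where $u_1=\lambda u(c)$ and $u_2=(1-\lambda)u(c)$, the marginal product $f'(k_\infty)$ can take any value strictly between the weighted harmonic and arithmetic means of $\delta_1$ and $\delta_2$. So the theory does not say where the economy goes.

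Several ways of choosing an equilibrium have been proposed. Ekeland and Lazrak \cite{EL} argue for the highest steady state by renegotiation-proofness. In discrete time, Krusell, Kuru\c{s}\c{c}u and Smith \cite{KKS} take limits of finite horizons, Judd \cite{Judd} perturbs the time-consistent solution, and Maliar and Maliar \cite{MM} impose boundary and shape conditions. Noise is an essential ingredient in the uniqueness theorem of Harris and Laibson \cite{HL}, which concerns a different discount function. For finite horizons and degenerate noise, see L\"u, Ma and Wang \cite{LMW}. None of these works tells us which members of the continuum survive when the dynamics become:
\begin{equation}
dk=(f(k)-c)\,dt+\sqrt{2\nu\,\omega(k)}\,dB_t \label{sde}
\end{equation}
with $\nu$ small. This is the question we study.

We assume that $f,u_1,u_2$ and $\omega>0$ are real-analytic, as the usual functional forms are. We call a member of the continuum \emph{robust} if, near its steady state, it is a limit of equilibria for (\ref{sde}) with uniformly bounded marginal propensities to consume. We prove three things.
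\begin{itemize}
\item A robust equilibrium is real-analytic at its steady state (Theorem \ref{T1}).
\item An analytic equilibrium is robust, whatever $\omega$ is, provided it is nondegenerate (Theorem \ref{T2}).
\item Under condition (B) below on the ends of the interval, which holds in the standard model, the analytic equilibria form an infinite sequence, and those which are degenerate have density zero. Their steady states satisfy
\[
\bar k-k_n\sim Cn^{-1/3},
\]
where $\bar k$ is the upper end of the interval and $C$ is explicit (Theorem \ref{T3}).
\end{itemize}

Thus noise replaces the continuum by a discrete set. In the standard model, its only accumulation point is the steady state favoured in \cite{EL}. Neither robustness nor analyticity gives uniqueness there, however close the two rates are. We make no assumption of genericity or of weak time-inconsistency. Like those of \cite{ELZ}, our results are local. We do not determine which $k_n$, if any, is reached in a given noisy game on $]0,\infty[$, and we say nothing about limits without a Lipschitz bound.

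The proofs draw on several ideas from singular perturbations. In the variable $k$, the noisy equations pass slowly through a Hopf bifurcation, a situation in which the role of analyticity was discovered by Neishtadt \cite{Nei}. Fruchard and Sch\"afke \cite{FS} relate real and complex bounds at turning points, and continuation across non-characteristic boundaries goes back to Zerner \cite{Zer}. The outcome resembles the selection of Saffman--Taylor fingers by surface tension \cite{CDHPP}. To count the analytic equilibria we compare sectorial solutions, as in the theory of unfolded saddle-nodes \cite{RT}. Oscillations of a related kind were found by Merle, Rapha\"el, Rodnianski and Szeftel \cite{MRRS} and by Kristiansen and Szmolyan \cite{KS}, who need a certain Stokes-type constant to be nonzero. We avoid such a hypothesis by letting the steady state become complex.

Section 2 derives the equations. Section 3 proves that robust equilibria are analytic. Section 4 proves the partial converse and shows that analytic equilibria are isolated, and Section 5 counts them.

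\section{The biexponential problem with noise}

\subsection{Equilibrium strategies}

The following assumption is in force throughout.

\medskip\noindent\textbf{(A)} The rates $\delta_1\neq\delta_2$ are positive. The functions $f$ and $u_1,u_2$ are real-analytic on $]0,\infty[$ and $]0,\infty[^2$, and $\partial_c^2(u_1+u_2)<0$. We work on intervals where $f>0$ and where $\omega$ is real-analytic and positive.

\medskip
Let $V_i(k)$ be the expected value of the $i$-th term of (\ref{crit}) under a strategy $\sigma$, and let $V=V_1+V_2$. Then:
\begin{equation}
\nu\omega V_i''+(f-\sigma)V_i'+u_i(\sigma,k)=\delta_iV_i,\qquad i=1,2. \label{Vi}
\end{equation}
By It\^o's formula, a planner who consumes $c$ instead of $\sigma(k)$ during a short time gains at the rate $\sum_i[u_i(c,k)-u_i(\sigma,k)]-(c-\sigma)V'$. By concavity, no deviation pays if and only if:
\begin{equation}
\partial_c(u_1+u_2)(\sigma(k),k)=V'(k). \label{foc}
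\end{equation}

\begin{definition}
Let $\nu>0$. A $C^1$ strategy $\sigma$ on an open interval $J$ is a \emph{$\nu$-equilibrium} if (\ref{Vi}) and (\ref{foc}) hold on $J$ for some $V_1,V_2\in C^2$. It is an \emph{equilibrium with steady state} $k_\infty\in J$ if they hold with $\nu=0$ and $V_1,V_2\in C^1$, and all solutions of $dk/dt=f-\sigma$ starting near $k_\infty$ converge to $k_\infty$. We identify equilibria which agree near their steady state.
\end{definition}

For $\nu=0$ this is the notion of \cite{ELZ} (see Proposition 8 there). For $\nu>0$ it covers the restriction to $J$ of any $C^1$ Markov equilibrium, whatever the rules of the game are outside $J$. Conversely, a $\nu$-equilibrium is an equilibrium of the game which stops on leaving a compact subinterval of $J$ and then pays $V_1,V_2$.

\begin{definition}
An equilibrium $\sigma$ is \emph{robust} (for the noise $\omega$) if, on some neighbourhood of its steady state, it is the uniform limit of $\nu_j$-equilibria having a common Lipschitz constant, for some sequence $\nu_j\downarrow0$.
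\end{definition}

With all derivatives of the $u_i$ taken at $(f(k),k)$, set $g_i=(f'-\delta_i)\partial_cu_i+\partial_ku_i$ and:
\begin{equation}
\gamma=g_1+g_2,\qquad\theta=\delta_2g_1+\delta_1g_2,\qquad a=-\partial_c^2(u_1+u_2),\qquad\beta=-\theta/\gamma.
\end{equation}
For utilities increasing in $c$, the functions $\gamma$ and $\theta$ are positive multiples of $f'-\overline g_\lambda$ and $f'-\underline g_\lambda$, in the notation of \cite{ELZ}. Theorem 11 of that paper says that every point where $\gamma\theta<0$ is then the steady state of an equilibrium. We shall not need this in the proofs.

\subsection{The equations}

Set $\delta=\delta_1+\delta_2$, $\ell_i(k)=u_i(f(k),k)$, $\ell=\ell_1+\ell_2$ and $y^*(k)=\partial_c(u_1+u_2)(f(k),k)$. The function
\[
G(k,p)=\max_c\{(u_1+u_2)(c,k)+(y^*+p)(f-c)\}-\ell=\frac{p^2}{2a}+O(p^3)
\]
is analytic near $p=0$. We take as unknowns:
\[
p=V'-y^*,\quad Z=\delta_1V_1+\delta_2V_2-\ell-\nu\omega y^{*\prime},\quad D=\delta_2\ell_1+\delta_1\ell_2-\delta_1\delta_2V.
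\]
Condition (\ref{foc}) says that the drift $b=f-\sigma$ equals $G_p(k,p)$. Add the two equations (\ref{Vi}), first with weights $1$ and then with weights $\delta_i$, using $\delta_i^2=\delta\delta_i-\delta_1\delta_2$. We get:
\begin{equation}
\begin{aligned}
\nu\omega p'+G&=Z,\\
\nu\omega Z''+G_pZ'+K-\delta Z+\nu H&=D,\\
D'&=\Theta.
\end{aligned}\label{S}
\end{equation}
Here $\Theta=\theta(k)-\delta_1\delta_2p$, and:
\begin{align*}
K&=\ell'G_p+\sum_i\delta_i[u_i(f-G_p,k)-\ell_i]=\frac{\gamma}{a}\,p+O(p^2),\\
H&=\omega(\ell+\nu\omega y^{*\prime})''+G_p(\omega y^{*\prime})'-\delta\omega y^{*\prime}.
\end{align*}
Since $\delta_1\ne\delta_2$, the computation can be reversed. So, as long as $p$ is small, (\ref{S}) is equivalent to (\ref{Vi}), (\ref{foc}). For $\nu=0$ it reads:
\begin{equation}
G_p^2\,p'+G_pG_k+K-\delta G=D,\qquad D'=\Theta. \label{S0}
\end{equation}

\begin{lemma}\label{formal}
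Let $\gamma\theta<0$ at $k_\infty$. Analytic equilibria with steady state $k_\infty$ correspond to analytic solutions of (\ref{S0}) with $p(k_\infty)=0$. There is at most one. It satisfies $D(k_\infty)=0$ and $b'(k_\infty)=-\beta<0$.
\end{lemma}

\begin{proof}
Expand in powers of $k-k_\infty$. Order $0$ gives $D(k_\infty)=0$. At order $n\geq1$, (\ref{S0}) expresses $\gamma p_n/a$ in terms of the Taylor coefficients $p_1,\dots,p_{n-1}$. In particular $\gamma p_1/a=\theta$. So $b'(k_\infty)=p_1/a=-\beta$, and the strategy converges.
\end{proof}

\subsection{Normalizing the system}

Fix $k_0$ with $\gamma\theta<0$. With $a,\beta,\gamma$ taken at $k_0$, put:
\[
k=k_0+\frac{\gamma}{a\beta^2}x,\quad p=\frac\gamma\beta\tilde p,\quad Z=\frac{\gamma^2}{a\beta^2}\tilde Z,\quad D=\frac{\gamma^2}{a\beta}\tilde D,\quad\nu\omega(k_0)=\frac{\gamma^2}{a^2\beta^3}\tilde\nu.
\]
Dropping the tildes, we obtain a system of the form (\ref{S}) in the variable $x$, with $\delta/\beta$ in place of $\delta$, and with:
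\begin{equation}
\omega=1+O(x),\quad G=p^2(\tfrac12+O_1),\quad K=p(1+O_1),\quad\Theta=-1+O_1, \label{norm}
\end{equation}
where $O_1=O(|x|+|p|)$. We say that a system (\ref{S}), (\ref{norm}) is \emph{of class} $M$ if $\omega,G,K,H,\Theta$ and $\delta$ are holomorphic and bounded by $M$ for $|x|,|p|\le1/M$, and real for real arguments. One value of $M$ serves for all $k_0$ near a given point and all small $\nu$.

\section{Robust equilibria are analytic}

\begin{theorem}\label{T1}
Assume (A). Let $\sigma$ be a robust equilibrium, with $\gamma\theta<0$ at its steady state $k_\infty$. Then $\sigma$ is real-analytic near $k_\infty$.
\end{theorem}

Each $\nu$-equilibrium is analytic, because (\ref{S}) is a regular differential equation for $\nu>0$. We have to show that its radius of convergence does not shrink with $\nu$. In this section all systems are of class $M$, and constants depend only on $M$. We measure the distance to the approximate solution $p=-x$ by:
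\[
N(x)=\max\left\{\frac{|p+x|}{\rho},\ \frac{|Z-x^2/2|}{\rho^2},\ |Z'|\right\},\qquad\rho=\rho(x)=|x|+\nu^{1/3}.
\]

\subsection{The estimate on the real axis}

\begin{lemma}\label{real}
Let $\nu>0$, and consider a real solution on $|x|\le M^{-2}$ with $p(0)=0$ and $|p'|\le M$. For real $x$ with $\rho$ small, we have $N=O(\rho^{1/2})$ and $D+x=O(\rho^{3/2})$.
\end{lemma}

\begin{proof}
We have $p=O(x)$ and $\nu\le\rho^3$. So $Z=O(\rho^2)$, and $D$ is Lipschitz. Fix $x_0$ and write $\rho=\rho(x_0)$. Average the second equation against a smooth bump of mass one and width $\rho^{3/2}$ centered at $x_0$. After integration by parts, its first two terms contribute $O(\nu/\rho)$ and $O(\rho^{3/2})$. The terms $K-p$, $\delta Z$ and $\nu H$ are $O(\rho^2)$. Hence $p-D=O(\rho^{3/2})$ at $x_0$.

Taking $x_0=0$ gives $D(0)=O(\nu^{1/2})$. The third equation then gives $D+x=O(\rho^{3/2})$. It follows that:
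\[
p+x=O(\rho^{3/2}),\qquad Z-x^2/2=O(\rho^{5/2}),\qquad\nu\omega Z''+G_pZ'=O(\rho^{3/2}).
\]
By the mean value theorem, on each side of $x_0$ and within distance $\rho^2$, there is a point where $Z'=O(\rho^{1/2})$. If $|x_0|\le\nu^{1/3}$, then $\nu\ge\rho^3/8$, and Gronwall's inequality carries this bound to $x_0$. Otherwise $|G_p|\ge\rho/4$ between the two points. The bound then holds at every critical point of $Z'$ between them, and therefore at $x_0$.
\end{proof}

\subsection{Continuation to the complex plane}

\begin{proposition}\label{cont}
There are $r_0,\nu_0>0$, depending only on $M$, such that for $0<\nu<\nu_0$ every solution as in Lemma \ref{real} extends holomorphically to $|x|<r_0$, with $N\le1$.
\end{proposition}

\begin{proof}
Suppose not. Take $\eta=\eta_j\to0$ and $r=\eta^4$. For each $j$ there are a system with $\nu\le r^4$ and a solution for which the conclusion fails on $|x|<r/2000$. We pass to subsequences freely.

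\step{Step 1: Choosing a first bad point}
Set:
\[
\mathcal T=\{\im x\ge0,\ |\re x|+10\im x\le r\},\qquad h(x)=\min\{3\re x+4\im x,\ 2\im x\}.
\]
Call $x\in\mathcal T$ good if the solution continues along the vertical segment from $\re x$ to $x$ with $N<\eta$. By Lemma \ref{real}, $N=O(\eta^2)$ at real points, so these are good. The good points form an open subset of $\mathcal T$, on which the continuation is holomorphic. If all points with $h\le r/1000$ were good, Schwarz reflection would contradict our assumption.

Let $x_j$ minimize $h$ among the bad points, so that $h(x_j)\le r/1000$. The function $h$ increases strictly with $\im x$, and a solution can be continued as long as $N\le\eta$. Hence the solution is defined on $\Omega=\mathcal T\cap\{h\le h(x_j)\}$, with $N\le\eta$ there and $N(x_j)=\eta$. Integrating $D'=\Theta$ vertically gives $D+x=O(\rho^{3/2})$ on $\Omega$. With $\rho_j=\rho(x_j)\le2r$, we may assume:
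\[
x_j/\rho_j\to\xi,\qquad\mu_j:=\nu/\rho_j^3\to\mu,\qquad\im\xi\ge0,\qquad|\xi|+\mu^{1/3}=1.
\]

\step{Step 2: Finding a cone inside $\Omega$}
Let $\varphi_1=\arg(3+4i)\approx53.1^\circ$, $\varphi_2=\arg(1+10i)\approx84.3^\circ$ and $\varphi_3=\pi-\varphi_2$. The two linear forms in $h$ agree on the ray of argument $\varphi_0=\arg(-2+3i)\approx123.7^\circ$. We define an interval $\Phi$ according to three cases.
\begin{enumerate}
\item[(i)] If $\arg x_j\le\varphi_0$, let $\Phi=[\varphi_2,\pi/2]$.
\item[(ii)] If $\arg x_j>\varphi_0$ and $|x_j|\le r/20$, let $\Phi=\{\varphi_1\}$.
\item[(iii)] If $\arg x_j>\varphi_0$ and $|x_j|>r/20$, let $\Phi=[\varphi_1,\varphi_3]$. Here $\mu=0$. Also $5|x_j|\cos(\arg x_j-\varphi_1)=h(x_j)\le|x_j|/50$, so $\arg x_j\ge142^\circ$.
\end{enumerate}
Let $\mathcal K=\{s:\re(se^{-i\varphi})\le0\text{ for all }\varphi\in\Phi\}$. This convex cone contains $-i$. In each case, moving from $x_j$ in a direction of $\mathcal K$ does not increase the linear form which realizes $h(x_j)$. Nor does it bring us closer to a sloping side of $\mathcal T$, unless that side is at a distance of order $r\gg\rho_j^2$. So, for bounded $s\in\mathcal K$ and large $j$, the point $x=x_j+\rho_j^2s$ lies in $\Omega$ as soon as $\im x\ge0$.

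\step{Step 3: Blowing up}
At such points, put:
\[
y_1=\frac{p+x}{\eta\rho_j},\qquad y_2=\frac{Z-x^2/2}{\eta\rho_j^2},\qquad y_3=\frac{Z'}{\eta}.
\]
In the maximum norm, $|y|\le1+o(1)$ and $|y(0)|=1$, and $y=o(1)$ where $x$ is real. With dots for $d/ds$, (\ref{S}) becomes:
\begin{equation}
\mu_j\dot y_1=\xi y_1+y_2+o(1),\quad\dot y_2=y_3+o(1),\quad\mu_j\dot y_3=\xi y_3-y_1+o(1). \label{blow}
\end{equation}
The errors are $O(\eta+\rho_j^{1/2}/\eta+|x/\rho_j-\xi|)$. If $\mu>0$, the limit is a linear system whose exponents are the roots of:
\begin{equation}
\zeta(\mu\zeta-\xi)^2=-1. \label{char}
\end{equation}

Suppose $\mu=0$. There is some $s_0\in\mathcal K$ with $\re(\xi s_0)>0$, since otherwise $\xi=e^{-i\varphi}$ with $\varphi\in\Phi$, and $\im\xi<0$. The function $y_4=\xi y_1+y_2$ is bounded and satisfies $\mu_j\dot y_4=\xi y_4+o(1)$. Integrate along $s+[0,1]s_0$, stopping if $x$ becomes real. This gives $y_4(s)=o(1)$. Then $\xi^2y_3+y_2$ satisfies the same equation, so it is $o(1)$ as well. Therefore:
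\begin{equation}
\dot y_2=-\xi^{-2}y_2+o(1),\qquad|y_2(0)|\to1, \label{slow}
\end{equation}
and the exponent $-\xi^{-2}$ is again the root of (\ref{char}).

In both cases, along segments from $0$, the function $y$ (or $y_2$) converges to a nonzero solution of a linear equation with constant coefficients. If $\im x_j/\rho_j^2$ stayed bounded, this solution would vanish at a point of the ray $-i\mathbb R_+$, which is impossible. So $\im x_j/\rho_j^2\to\infty$, and the solution is bounded on all of $\mathcal K$. So are its spectral components. Hence some root of (\ref{char}) satisfies $\re(\zeta s)\le0$ on $\mathcal K$. This means that $\zeta=\tau e^{-i\varphi}$ with $\tau>0$ and $\varphi\in\Phi$.

\step{Step 4: Excluding this root}
Put $\phi=(\pi+\varphi)/2$. By (\ref{char}), $\xi=\mu\tau e^{-i\varphi}\pm\tau^{-1/2}e^{i\phi}$, whence:
\[
|\xi|\sin(\arg\xi-\phi)=-\mu\tau\cos(3\varphi/2).
\]
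In case (i), $\phi>132^\circ>\varphi_0$, so the sine is negative, and the cosine is negative too. In case (ii), $\phi<117^\circ<\varphi_0$, and both are positive. Either way $\xi=\mu=0$, which is false. In case (iii), the right-hand side vanishes, while $|\xi|=1$ and $\phi<138^\circ<\arg\xi\le\pi$. This is a contradiction too.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{T1}]
Let $\sigma_j\to\sigma$ be the $\nu_j$-equilibria. Since $f-\sigma$ changes sign at $k_\infty$, the function $f-\sigma_j$ has a zero $k_j\to k_\infty$. By (\ref{foc}), the functions $p_j$ have a common Lipschitz constant and vanish at $k_j$. Normalize at $k_j$ and apply Proposition \ref{cont}. The $p_j$ are then holomorphic and uniformly bounded on a fixed disc around $k_\infty$. By Montel's theorem, their limit $p$ is analytic, and so is $\sigma=f-G_p(k,p)$.
\end{proof}

\subsection{The case without noise}

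The same argument gives a compactness property, which we need below.

\begin{proposition}\label{cont0}
Let $\nu=0$. There is $r_0>0$, depending only on $M$, such that every real solution which is analytic at $0$, with $p(0)=0$, extends holomorphically to $|x|<r_0$, with $N\le1$.
\end{proposition}

\begin{proof}
By the computation of Lemma \ref{formal}, $D(0)=0$ and $N\to0$ as $x\to0$. Equation (\ref{S0}) is regular where $p\ne0$. Let $\Omega_1$ be the union of the discs $|x\pm i/2|\le1$, and continue the solution along rays from $0$. If the statement fails, we find $\eta\to0$ and solutions with $N\le\eta$ on $t_j\Omega_1$, where $t_j\le\eta^4$, and $N=\eta$ at a boundary point $x_j$. By symmetry we may assume that $x_j/t_j\to x$, with $\im x\ge0$ and $|x-i/2|=1$.

Blow up as in Step 3, with the open half-plane $\re(s\,\overline{(x-i/2)})<0$ as the cone. Now $\mu_j=0$, so (\ref{blow}) gives (\ref{slow}) at once, with $\xi=x/|x|$. Boundedness on the half-plane forces $x-i/2=-\tau x^2$ for some $\tau>0$. Divide by $x$ and separate real and imaginary parts:
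\[
1-\frac{\im x}{2|x|^2}=-\tau\re x,\qquad\frac{\re x}{2|x|^2}=\tau\im x.
\]
Since $|x|^2=\frac34+\im x$, the first equation gives $\re x<0$. The second gives $\re x\ge0$.
\end{proof}

\section{The analytic equilibria}

\subsection{The linearized equation}

We return to the original variables. Fix an analytic equilibrium, with $\gamma\theta<0$ at $k_\infty$, and let $D_*$ be the corresponding solution. Put $x=k-k_\infty$ and $\partial=d/dx$. Substituting $p=(\theta-D')/\delta_1\delta_2$ turns (\ref{S0}) into a second-order equation for $D$. Its linearization at $D_*$ has the form:
\begin{equation}
b^2v''+\left(\frac\gamma a+O(x)\right)v'+\delta_1\delta_2v=0. \label{lin}
\end{equation}
We say that the equilibrium is \emph{nondegenerate} if (\ref{lin}) has no nonzero solution analytic at $0$. By comparing Taylor coefficients, we see that an analytic solution is always determined by $v(0)$.

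For $0\le\nu\le1$, let $\mathcal A_{i,j}$ be the Banach algebra of real series $\sum c_nx^n$ with norm $\sum(1+n)^i(1+\nu n)^j|c_n|R^n$. Here $R$ is small, and less than the radius of convergence of $D_*$. The maps $\partial:\mathcal A_{i,j}\to\mathcal A_{i-1,j}$ and $\nu\partial:\mathcal A_{i,j}\to\mathcal A_{i,j-1}$ have norm at most $1/R$.

We replace $\nu\omega\partial$ in (\ref{S}) by an operator $\mathcal D=-\nu x^2\partial+\mathcal E$, where $\mathcal E:\mathcal A_{i,j}\to\mathcal A_{i,j-1}$ has norm at most $1$ and will be chosen later. Set:
\[
Z=\mathcal Dp+G,\qquad\mathcal F(D)=\mathcal DZ'+G_pZ'+K-\delta Z+\nu H-D.
\]
On a ball of fixed radius around $D_*$, the map $\mathcal F:\mathcal A_{2,2}\to\mathcal A_{0,0}$ is analytic, with second derivative bounded uniformly in $\nu$. Let $L_\nu$ be its derivative at $D_*$ when $\mathcal E=0$ and $H=0$. Then $L_0v=0$ is equation (\ref{lin}).

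\begin{lemma}\label{fred}
If $R$ is small enough, $L_0$ is Fredholm of index zero. If moreover the equilibrium is nondegenerate, $L_\nu$ has a uniformly bounded inverse for small $\nu$.
\end{lemma}

\begin{proof}
Write $b=-x\beta_*(x)$, where $\beta_*(0)=\beta$. We have:
\[
-\delta_1\delta_2L_\nu=\left[(\beta_*+\nu x\partial-\nu)\,x\partial\right]^2+\cdots,
\]
where the omitted terms are uniformly bounded from $\mathcal A_{1,2}$ to $\mathcal A_{0,0}$. Replacing $\beta_*$ by $\beta$ changes the first term by an operator of norm $O(R)$. The operator $\Delta_\nu x^n=(1+n)^2(\beta+\nu n)^2x^n$ is an isomorphism from $\mathcal A_{2,2}$ to $\mathcal A_{0,0}$, uniformly in $\nu$. So, for small fixed $R$:
\[
-\delta_1\delta_2L_\nu\Delta_\nu^{-1}=I+B_\nu+C_\nu,\qquad\|B_\nu\|\le\tfrac12,\qquad\|C_\nu x^n\|\le\frac{C\|x^n\|}{1+n}.
\]
These operators act on $\mathcal A_{0,0}$, a weighted $\ell^1$ space independent of $\nu$. In particular $C_0$ is compact, which proves the first statement. As $\nu\to0$, $B_\nu$ and $C_\nu$ converge on each monomial. By the two bounds, $(I+B_\nu)^{-1}C_\nu$ then converges in operator norm. If $L_0$ is injective, it is invertible, and the second statement follows.
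\end{proof}

\subsection{Adding the noise}

\begin{theorem}\label{T2}
Assume (A). Let $\sigma$ be a nondegenerate analytic equilibrium, with $\gamma\theta<0$ at its steady state $k_\infty$.
\begin{enumerate}
\item[(a)] Let $\omega$ be analytic and positive near $k_\infty$. On some open interval $J\ni k_\infty$ there are $\nu$-equilibria $\sigma_\nu$, for all small $\nu>0$, with $\|\sigma_\nu-\sigma\|_{C^1(J)}=O(\nu)$. In particular, $\sigma$ is robust.
\item[(b)] Let $J=\,]k_-,k_+[\,\ni k_\infty$ be short enough, and $\omega=(k_+-k)(k-k_-)$. Then the same holds on all of $J$. The capital never leaves $\bar J$, and $V_1,V_2$ are the expected utilities over the infinite horizon.
\end{enumerate}
\end{theorem}

Part (b) gives a noisy game in which no terminal payoffs have to be specified.

\medskip
\begin{proof}
In case (b), take $\mathcal E=\nu(\omega+x^2)\partial$, so that $\mathcal D=\nu\omega\partial$. Its norm is small when $J$ is short. In case (a), take $\mathcal E=\nu(\omega+x^2)\partial\Pi$, where $\Pi$ discards the monomials of degree greater than $\kappa/\nu$. Its norm is $O(\kappa)$, and we fix $\kappa>0$ small. In both cases $\mathcal F(D_*)=O(\nu)$, and $\mathcal F'(D_*)$ has a uniformly bounded inverse by Lemma \ref{fred}. The contraction principle gives a zero $D_\nu=D_*+O(\nu)$ of $\mathcal F$.

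In case (b), this solves (\ref{S}) on a disc containing $\bar J$. At $k_\pm$ the noise vanishes and, for small $\nu$, the drift points inwards. So $\bar J$ is invariant, and It\^o's formula identifies $V_1$ and $V_2$.

In case (a), the discarded monomials contribute $O(2^{-\kappa/\nu})$ on $|x|\le R/4$. So $Y=(p,Z,Z',D)$ satisfies (\ref{S}) there up to an error of that size. Now (\ref{S}) has the form $\nu Y'=\mathcal V(x,Y)$, where $\mathcal V$ has a local Lipschitz constant $C$ independent of $\nu$. Take the exact solution with the same value at $0$. By Gronwall's inequality, it differs from $Y$, together with its derivative, by $O(\nu^{-1}e^{C|x|/\nu}2^{-\kappa/\nu})$. This is $O(\nu)$ on a small interval independent of $\nu$.
\end{proof}

\subsection{Analytic equilibria are isolated}

From now on we consider an interval $I=\,]\underline k,\bar k[$, with $0<\underline k<\bar k<\infty$ and $f>0$ on $\bar I$, such that:

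\medskip\noindent\textbf{(B)} $\gamma<0$ on $]\underline k,\bar k]$ and $\gamma(\underline k)=0$; $\ \theta>0$ on $[\underline k,\bar k[$, $\ \theta(\bar k)=0$ and $\theta'(\bar k)<0$.

\medskip\noindent
Let $\mathcal S\subset I$ be the set of steady states of analytic equilibria.

\begin{proposition}\label{disc}
Under (A) and (B), $\mathcal S$ has no accumulation point in $[\underline k,\bar k[$.
\end{proposition}

\begin{proof}
First let $k_0\downarrow\underline k$ in the normalization of Section 2.3. Then $\gamma\to0$ and $\beta\asymp1/|\gamma|$, so $k-k_0$ and $p$ are scaled by factors of order $|\gamma|^3$ and $\gamma^2$. The normalized systems stay in one class $M$, with $G\to p^2/2$, $K\to p$, $\Theta\to-1$ and $\delta/\beta\to0$. If $\mathcal S$ accumulated at $\underline k$, Proposition \ref{cont0} would give in the limit an analytic solution of $p^2p'+p=-x$ with $p(0)=0$. In the variable $t=-x$, this reads $p=t+p^2\,dp/dt$. Its Taylor coefficients are nonnegative, with $p_1=1$ and $p_{n+1}\ge np_n$. The series diverges, so $\mathcal S$ avoids a neighbourhood of $\underline k$.

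Now let $k_\infty\in I$ be an accumulation point of $\mathcal S$. By Proposition \ref{cont0}, a sequence of distinct analytic solutions converges on a fixed disc to an analytic solution $D_*$ with steady state $k_\infty$. So $L_0$ is not invertible. By Lemma \ref{fred}, its kernel is spanned by some $v$ with $v(0)\ne0$, and its cokernel has dimension one.

By the Lyapunov--Schmidt reduction, the solutions near $D_*$ lie on an analytic curve $D_s=D_*+sv+O(s^2)$, and are given by the zeros of one analytic function of $s$. These zeros accumulate, so every $D_s$ is a solution. Its steady state $k_s$, a simple zero of $p$, satisfies $D_s(k_s)=0$. Hence $\theta\,dk_s/ds=-v(0)\ne0$ at $s=0$, and $\mathcal S$ contains a neighbourhood of $k_\infty$. The accumulation points thus form an open and closed subset of $I$. It is not all of $I$, so it is empty.
\end{proof}

\section{Counting the equilibria}

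\begin{theorem}\label{T3}
Assume (A) and (B). The analytic equilibria with steady state in $I$ form an infinite sequence. Their steady states $k_1<k_2<\cdots$ satisfy:
\begin{equation}
\bar k-k_n\sim\frac{|\gamma(\bar k)|}{\left(a(\bar k)\,\theta'(\bar k)^2\,n\right)^{1/3}}. \label{law}
\end{equation}
Among the first $n$ of them, only $o(n)$ are degenerate. Consequently, for every $\omega$ which is analytic and positive on $I$, the robust equilibria with steady state in $I$ form a subsequence of density one, and they too obey (\ref{law}).
\end{theorem}

\noindent\textbf{Example: $u_1=\lambda u(c)$ and $u_2=(1-\lambda)u(c)$}

Let $0<\lambda<1$. Suppose that $u$ and $f$ are analytic, with $u'>0>u''$, $f(0)\ge0$ and $f''<0$, and that $f$ satisfies the Inada conditions. Put:
\[
\delta_A=\lambda\delta_1+(1-\lambda)\delta_2,\qquad\frac1{\delta_H}=\frac\lambda{\delta_1}+\frac{1-\lambda}{\delta_2}.
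\]
Then $\gamma=u'\,(f'-\delta_A)$ and $\theta=\delta_1\delta_2u'\,(f'/\delta_H-1)$. So (B) holds, with $f'(\underline k)=\delta_A$ and $f'(\bar k)=\delta_H$. Taking all values at $(f(\bar k),\bar k)$, we find:
\[
\bar k-k_n\sim(\delta_A-\delta_H)\left(\frac{\delta_H^2\,u'}{\delta_1^2\delta_2^2\,|u''|\,(f'')^2}\right)^{1/3}n^{-1/3}.
\]

\medskip
\begin{proof}[Proof of Theorem \ref{T3}]
We construct a holomorphic function $E(\ep)$ such that, for small $\ep>0$, $\bar k-\ep\in\mathcal S$ exactly when $E(\ep)$ is real. We then follow its argument.

\step{Step 1: Rescaling near $\bar k$}
Take $a$, $\gamma<0$ and $\theta_1=|\theta'|$ at $\bar k$. For small complex $\ep$, set:
\[
w=\frac{|\gamma|^3}{a\theta_1^2\ep^3},\qquad|\arg\ep|<\frac\pi5,\qquad|\arg w|<\frac{3\pi}5.
\]
If $D$ vanishes at $\bar k-\ep$, we expect a second zero near $\bar k+\ep$. A small unknown constant $m$ will locate it. Put:
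\[
k=\bar k+\ep\,(X+m(X+1)),\qquad D=\tfrac12\theta_1\ep^2(1-X^2)\,z,\qquad p=\frac a\gamma Dq,
\]
and $t=4\int_0^X(1-X^2)^{-2}dX$. Dividing (\ref{S0}) by $D$, we get $a|\gamma|^{-3}q^2D^2\,dq/dk=q-1+O(\ep)$. So (\ref{S0}) becomes:
\begin{gather}
\frac{dq}{dt}=wF,\qquad F=\frac{1+m}{z^2q^2}\,(q-1+\ep\chi_1), \label{q}\\
\frac d{dX}\left[(1-X^2)(z-1)\right]=\Gamma-2m(2X+1), \label{z}\\
\Gamma=-2m^2(X+1)+\ep\chi_2+\ep\frac{a\delta_1\delta_2}{|\gamma|}(1+m)(1-X^2)zq.\nonumber
\end{gather}
Here $\chi_1(\ep,m,X,z,q)$ and $\chi_2(\ep,m,X)$ are holomorphic and bounded when their arguments are bounded and $\ep$ is small. They are real for real arguments.

\step{Step 2: Taking $t$ as the independent variable}
The map $X\mapsto t$ is a Schwarz--Christoffel map. It sends the quadrant $\{\re X<0<\im X\}$ conformally onto the region above the broken line
\[
]-\infty,0]\ \cup\ [0,i\pi]\ \cup\ (i\pi+[0,\infty[\,).
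\]
The three pieces are the images of $]-1,0]$, $i[0,\infty]$ and $[-\infty,-1[$. Near $X=-1$ we have $t\sim-1/(X+1)$.

Extend the inverse $X(t)$ to $\re t<0$ by reflection in the real axis. Reflection in the segment $]-i\pi,i\pi[$ then gives a branch $X_1$ on the plane cut along $\pm i[\pi,\infty[$. Reflection in the ray $i\pi+\mathbb R_+$ gives instead a branch $X_0$ on the plane cut along $i\,]-\infty,\pi]$. They agree for $\re t<0$. At infinity, $X_0\to-1$, while $X_1\to\pm1$ for $\pm\re t>0$. Away from $\pm i\pi$, both are bounded, and, with $\langle t\rangle=1+|t|$:
\begin{equation}
|1-X^2|\asymp\langle t\rangle^{-1},\qquad|dX/dt|\asymp\langle t\rangle^{-2}. \label{X}
\end{equation}

Call a direction $e^{i\vartheta}$ admissible if $|\vartheta|\le2\pi/5$ and $|\vartheta+\arg w|\le2\pi/5$. These $\vartheta$ fill an interval of length at least $\pi/5$, with midpoint $\vartheta_0$, and they satisfy $\re(we^{i\vartheta})>0.3|w|$. Fix a small $\eta>0$. Let $U_1$ be the union of the lines with admissible direction which meet $i\,]-\pi+\eta,\pi-\eta[$, and $U_0$ the union of those which meet $i\,]\pi+\eta,\infty[$. These sets are open and simply connected, and stay away from $\pm i\pi$. We use the branch $X_0$ on $U_0$, and $X_1$ on $U_1$. Constants may now depend on $\eta$.

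\step{Step 3: Constructing two solutions}
For $g$ bounded and holomorphic on $U_0$ or $U_1$, set:
\[
\mathcal Rg(t)=-w\int_t^{t+\infty e^{i\vartheta}}e^{w(t-t')}g(t')\,dt',\qquad\mathcal Ig=\frac1{1-X^2}\int_{-1}^Xg\,dX.
\]
Both integrals are taken along one of the lines through $t$ which make up the domain, the second one from its left end. By Cauchy's theorem they do not depend on that line, and they are holomorphic. In the supremum norm, $\|\mathcal R\|\le4$.

The point $t$ divides the line into two halves. On one of them $|t'|\ge(|t|+|t'-t|)/2$, so that by (\ref{X}) the integral of $|g\,dX|$ over it is $O(\|g\|/\langle t\rangle)$. On $U_0$, the integral of $g\,dX$ over the whole line vanishes, because the half-plane above the line lies in $U_0$. So $\mathcal I$ is bounded on $U_0$. On $U_1$ it is bounded on functions with $\int_{-1}^1g\,dX=0$.

On $U_1$, consider the map $(m,z,q)\mapsto(\hat m,\hat z,\hat q)$ given by:
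\[
\hat m=\frac14\int_{-1}^1\Gamma\,dX,\quad\hat z=1+\mathcal I\big(\Gamma-2\hat m(2X+1)\big),\quad\hat q=1+\mathcal R(F-q+1).
\]
At $(0,1,1)$, the functions $\Gamma$ and $F-q+1$ are $O(\ep)$. On the ball of radius $r$ around this point, their Lipschitz constants are $O(r+|\ep|)$. For small $r$ and smaller $\ep$, the map is therefore a contraction of the ball. Its fixed point gives $m=O(\ep)$ and a solution $z_1,q_1=1+O(\ep)$ of (\ref{q}), (\ref{z}) on $U_1$. Keeping this value of $m=\hat m$, the last two formulas give a solution $z_0,q_0=1+O(\ep)$ on $U_0$.

The construction works for any subinterval of admissible directions. By uniqueness, shrinking the interval or increasing $\eta$ only restricts the solutions. Fixing a subinterval locally, we see that they are holomorphic in $\ep$. For real $\ep$, symmetry shows that $m$ is real and that $z_1,q_1$ are real on the real axis.

\step{Step 4: Estimating their difference}
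Let $t_0=i\pi-10\eta e^{i\vartheta_0}$, and let $\Sigma$ be the sector of points $t_0-\tau e^{i\vartheta}$ with $\tau\ge0$ and $|\vartheta-\vartheta_0|\le\pi/20$. Since $10\sin(\pi/20)>1$, we have $\Sigma\subset U_0\cap U_1$. Put $A=q_0-q_1$ and $B=z_0-z_1$, and regard them as functions of $\tau$ along a ray of $\Sigma$.

The function $(1-X^2)B$ vanishes at infinity. So (\ref{z}), (\ref{X}) and Gronwall's inequality give the first inequality below. The second follows from (\ref{q}), since $F_q=1+O(\ep)$:
\begin{equation}
|B(\tau)|\le C|\ep|\langle\tau\rangle\int_\tau^\infty\frac{|A(\tau')|}{\langle\tau'\rangle^3}\,d\tau',\qquad\frac{d|A|}{d\tau}\le-\frac{|w|}4|A|+C|w||B|. \label{AB}
\end{equation}
Let $A^*$ be the supremum of $|A|$ on $[\tau,\infty[$. On that half-line $|B|\le C|\ep|A^*$, so $|A|$ decreases wherever it exceeds $A^*/2$. Hence $A^*=|A(\tau)|$. Feeding this back into (\ref{AB}), we obtain:
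\[
\frac{d|A|}{d\tau}\le-\frac{|w|}5|A|,\qquad|B|\le\frac{C|A|}{|w|\langle\tau\rangle^2}.
\]
Define $\psi(t)=\exp\big(w\int_0^tF_q\,dt\big)$ on $U_1$, with $F_q$ evaluated along $(z_1,q_1)$. Taylor's formula in (\ref{q}) now gives:
\begin{equation}
\left|\frac d{d\tau}\frac A\psi\right|\le C\left(|w|e^{-|w|\tau/5}+\langle\tau\rangle^{-2}\right)\left|\frac A\psi\right|. \label{ratio}
\end{equation}
The factor in parentheses has a bounded integral. So $A/\psi$ has a limit $E$ as $t\to\infty$ in $\Sigma$, and $|E|\le C/|\psi(t_0)|$. The limit is the same in all directions, because the derivative of $A/\psi$ is $O(|t|^{-2})$. It is reached locally uniformly in $\ep$. Thus $E$ is a holomorphic function of $w$, and it does not depend on $\eta$.

We have $\log\psi(t_0)=w\,(t_0+O(\ep))$ and $|t_0-i\pi|=10\eta$. Since $\eta$ is arbitrary, we conclude that:
\begin{equation}
E=e^{-i\pi w}\,T(w),\qquad\log|T(w)|\le o(|w|)\quad\text{as }w\to\infty,\ |\arg w|<\frac{3\pi}5. \label{T}
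\end{equation}

\step{Step 5: Identifying the analytic equilibria}
Let $\ep>0$. Then $\Sigma$ contains a half-line $]-\infty,t_1]$, on which $q_1$ and $\psi$ are real. The estimates of Step 4 apply there to the two solutions $(z_0,q_0)$ and $(\bar z_0,\bar q_0)$, both of which approach $(z_1,q_1)$ exponentially. By (\ref{ratio}):
\begin{equation}
|\im E|\asymp|\im q_0(t)|/\psi(t),\qquad t\le t_1. \label{im}
\end{equation}
With (\ref{AB}), this shows that $\im E=0$ if and only if $z_0,q_0$ are real for $X$ slightly greater than $-1$.

As functions of $X$, $z_0$ and $q_0$ are holomorphic and bounded in a sector which contains a small closed upper half-disc centered at $-1$, with the center removed. The side $X<-1$ corresponds to a ray $i\pi+[t_2,\infty[$. On such a ray, any solution with $z,q$ close to $1$ satisfies the fixed-point equations of Step 3, with both integrals taken from $+\infty$. So there is only one such solution. In particular, $z_0$ and $q_0$ are real on this side.

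If $\im E=0$, they are real on both sides. By Schwarz reflection and Riemann's theorem on removable singularities, they are analytic at $-1$, so $\bar k-\ep\in\mathcal S$. Conversely, by Lemma \ref{formal}, an analytic equilibrium at $\bar k-\ep$ gives analytic $z,q$ with values $1+O(\ep)$ at $X=-1$. They coincide with $z_0,q_0$ far out on the ray, hence on a half-disc, and so $\im E=0$. We have proved:
\[
\bar k-\ep\in\mathcal S\iff\im E=0.
\]

We claim that a simple zero $\ep_*$ of $\im E$ gives a nondegenerate equilibrium. Suppose that (\ref{lin}) has a nonzero analytic solution $v$, which we may take real. Let $D(k;\ep)$ be the solution defined by $z_0$, and let $\tilde v=\partial D/\partial\ep$ at $\ep_*$. This solves (\ref{lin}) in a sector with vertex $x=0$. It is bounded, because $\partial D/\partial X$ is bounded by (\ref{z}), and the $\ep$-derivative at fixed $X$ is bounded by Cauchy's inequality. Hence $\tilde v'=O(1/|x|)$.

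By (\ref{lin}), the Wronskian of $v$ and $\tilde v$ is a constant multiple of
\[
\exp\left(\frac{\gamma}{a\beta^2x}+O(|\log|x||)\right),
\]
with $a,\beta,\gamma$ now taken at the steady state. Since $\gamma<0$, this grows exponentially as $x\uparrow0$, so the constant is zero. Thus $\tilde v$ is a multiple of $v$. It is real for $x<0$, hence also for small $x>0$. At a fixed large negative $t$, it follows that $\im q_0(t)=O((\ep-\ep_*)^2)$. By (\ref{im}), the zero is not simple. This proves the claim.

\step{Step 6: Counting the zeros}
Let $\mathcal Z$ be the class of functions $g$ which are holomorphic for large $|w|$ in some sector $|\arg w|\le\alpha\pi/2$ with $\alpha>1$, and satisfy $\log|g|\le o(|w|)$ there. It is stable under sums, products, differentiation and $g(w)\mapsto\overline{g(\bar w)}$.

A nonzero $g\in\mathcal Z$ has only $o(W)$ zeros in a real interval $[w_0,W]$. To see this, apply Carleman's formula \cite[\S3.7]{Tit} to $g_1(s)=g(s^\alpha)$ on $\{\re s\ge0,\ |s|\ge s_0\}$. If $r_ne^{i\vartheta_n}$ are the zeros of $g_1$, the formula states that:
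\begin{multline*}
\sum_{r_n<r}\Big(\frac1{r_n}-\frac{r_n}{r^2}\Big)\cos\vartheta_n=\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\log|g_1(re^{i\vartheta})|\cos\vartheta\,d\vartheta\\
+\frac1{2\pi}\int_{s_0}^r\Big(\frac1{y^2}-\frac1{r^2}\Big)\log|g_1(iy)g_1(-iy)|\,dy+O(1).
\end{multline*}
As $\alpha>1$, the right-hand side is at most $o(r^{\alpha-1})$. Each real zero below $r/2$ contributes at least $1/r$ to the left. So there are $o(r^\alpha)$ of them, as stated.

By (\ref{T}), $T\in\mathcal Z$. By Step 5 and Proposition \ref{disc}, $T\not\equiv0$. Choose a constant $c_0$ such that $P_1=\im(c_0T)$ does not vanish identically on the real axis, and put:
\[
P_2=\im(T'\overline T)-\pi|T|^2.
\]
Where $T\ne0$, we have $P_2=|T|^2\,\frac{d}{dw}\arg E$. Both $P_1$ and $P_2$ are restrictions of functions in $\mathcal Z$. Between consecutive zeros of $P_1$, the function $T$ does not vanish and its argument stays in an interval of length $\pi$. Some of these gaps are arbitrarily long, so $\arg E=\arg T-\pi w$ is not constant on them. Hence $P_2\not\equiv0$.

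The zeros of $P_1P_2$ therefore cut $[w_0,W]$ into $o(W)$ open intervals. On one of length $l$, the function $\arg E$ has a nonvanishing derivative and changes by $-\pi l+O(1)$. So $\im E$ has $l+O(1)$ zeros there, all simple. Adding up, $\im E$ has $W+o(W)$ zeros in $[w_0,W]$, and all but $o(W)$ are simple.

By Proposition \ref{disc}, only finitely many points of $\mathcal S$ are not counted here. So $k_n$ corresponds to a value $w_n\sim n$, which is (\ref{law}). By Step 5, only $o(n)$ of the first $n$ equilibria are degenerate. The last statement follows from Theorems \ref{T1} and \ref{T2}.
\end{proof}

\end{document}
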